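# The Complexity of Placing Regenerators on a Path for Multiple Sets of Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an optical network, a signal must be regenerated after at most $d$ hops. Given $p$ alternative sets of lightpaths, the $(d,p)$-Total Regenerators problem asks for the smallest number of regenerators with which each set can be served. Mertzios, Sau, Shalom and Zaks introduced this problem and left open its complexity when the network is a path. We prove that it is NP-hard on paths for all fixed $d\ge3$ and $p\ge2$, even if all the lightpaths share an edge. The remaining cases on paths are polynomial: for $d=2$ we give a min-max formula, and an algorithm that allows $p$ to be part of the input. For fixed $d$ and $p$ we also give an efficient approximation scheme for networks of bounded degree that exclude a fixed minor. Our reduction has two consequences outside optical networks. Vertex-Disjoint Paths is NP-complete on unit interval graphs, and the two-machine unit-time job shop problem $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$ is strongly NP-hard, even with at most two operations per job.**

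***Index Terms*—Optical networks, regenerators, NP-hardness, approximation schemes, disjoint paths, job shop scheduling.**

## I. Introduction

### A. Background

An optical signal degrades along its route and has to be restored by a regenerator after a bounded number $d$ of hops. A regenerator serves one lightpath at a time. Flammini *et al.* [1] studied how to minimize the number of nodes that host regenerators, and an online version was considered in [2]. Mertzios, Sau, Shalom and Zaks [3] proposed to count the regenerators themselves, for a network that must be ready for any one of $p$ traffic patterns. Since only one pattern is active at a time, different patterns can share equipment.

For general networks, it is shown in [3] that there is no polynomial-time approximation scheme for any fixed $d,p\ge2$ unless P = NP. The simplest topology, the path, turned out to be harder to classify. The conference version of [3] claimed NP-hardness on paths for all $d,p\ge2$, and the journal version withdrew the claim because of a flaw in the proof. It gives polynomial algorithms when the load is logarithmic and when all lightpaths use the first (or the last) edge. It also reports an unpublished algorithm of Voloshin for $d=2$ and fixed $p$. Two questions about the path are left open there: the complexity for $d\ge3$, and the complexity when all lightpaths share an internal edge. To our knowledge neither has been answered since.

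### B. Definitions

We use the model of [3]. A *lightpath* is a simple path in an undirected graph $G$, and its *internal vertices* are those other than its endpoints. A *placement* for a lightpath is a set of its internal vertices, namely those where it is regenerated. The placement *$d$-satisfies* the lightpath if it contains one of every $d$ consecutive internal vertices. Different lightpaths may have the same route, although our hardness result for the following problem does not need this (Remark 1).

> **$(d,p)$-TOTAL REGENERATORS ($(d,p)$-TR)**
>
> **Input:** A graph $G$ and sets of lightpaths $L_1,\dots,L_p$.
>
> **Output:** A $d$-satisfying placement for every lightpath.
>
> **Objective:** Minimize $\sum_v \mathrm{reg}(v)$, where $\mathrm{reg}(v)$ is the maximum over $i$ of the number of lightpaths of $L_i$ regenerated at $v$.

The problem is trivial if $d=1$ or $p=1$. An *edge instance* is one in which some edge belongs to all the lightpaths.

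We also consider the task of serving one traffic pattern with equipment that is already installed.

> **$d$-CAPACITY FEASIBILITY ($d$-CF)**
>
> **Input:** A path, a set $L$ of lightpaths, and an integer $x(v)\ge0$ for each vertex $v$.
>
> **Question:** Can $L$ be $d$-satisfied with at most $x(v)$ lightpaths regenerated at each vertex $v$?

### C. Our contribution

Our main result, in Section III, answers both questions of [3]: for all fixed $d\ge3$ and $p\ge2$, $(d,p)$-TR is NP-hard on paths, even for edge instances. We first show that $d$-CF is already NP-complete for $d\ge 3$.

In Section IV we give an efficient approximation scheme, for fixed $d$ and $p$, on graphs of bounded degree that exclude a fixed minor. This class includes paths, rings and planar networks of bounded degree. In Section V we prove a min-max formula for $d=2$ on paths. It yields an algorithm that is polynomial also in $p$, and it completes the classification for the path.

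Section VI applies the reduction to two classical problems.

- Vertex-Disjoint Paths is NP-complete on interval graphs [4]; see [5] for a recent account of subclasses of chordal graphs. We prove NP-completeness on unit interval graphs.
- The two-machine job shop with unit-time operations is polynomially solvable with due dates alone [6] and with release dates alone [7]. We prove that it is strongly NP-hard with both.

To our knowledge, both problems were open; see [8] for the classification of shop problems.

The proof views a lightpath with the fewest possible regenerators as a packet with a release time and a deadline on a short directed line. Packet schedules are in turn closely related to edge-disjoint paths in directed grids, which are NP-complete when both dimensions are unbounded, even in the Eulerian case [9]. Here one dimension is bounded by $d$, and we may use only three links. We compensate by letting the *numbers* of waiting packets store the contents of two queues, which suffice to verify a vertex cover.

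Nested time windows around a central instant, with jobs that run on one side or the other, were used by Elffers and de Weerdt [10] for single-machine scheduling. Their reduction depends on two non-unit job lengths, whereas all our operations have unit length. The scheme of Section IV follows the standard decomposition approach of Baker [11].

## II. Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, and $\mathbf 1_\phi$ for the indicator of a condition $\phi$. For a function $x$ and a set $I$, we let $x(I)=\sum_{v\in I}x(v)$.

**Lightpaths on a path.** The vertices of a path are consecutive integers, possibly negative, so a lightpath is an interval $\ell=[a,b]$. A placement $d$-satisfies $\ell$ if and only if consecutive points among $a$, the regenerators, and $b$ are at distance at most $d$. The minimum size of such a placement is therefore
$$\mu(\ell)=\lceil (b-a)/d\rceil-1 .$$
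We call $\ell$ *rigid* if $d$ divides $b-a$. A rigid lightpath has a unique minimum placement, namely $a+d,a+2d,\dots,b-d$.

An instance of $d$-CF is *tight* if $\sum_v x(v)=\sum_{\ell\in L}\mu(\ell)$. In a solution of a tight instance, every placement is minimum and exactly $x(v)$ lightpaths are regenerated at each $v$.

**Known results.** Besides the NP-completeness of Vertex Cover [12], we use two results, both only in Section IV.

*Fact 1 (Klein, Plotkin and Rao [13]):* For every $r$ there is an integer $c$ with the following property. Given a $K_r$-minor-free graph $G$, nonnegative edge weights of total $W$, and an integer $\delta\ge1$, one can find in polynomial time an edge set $F$ of weight at most $cW/\delta$ such that any two vertices in the same component of $G-F$ are at distance at most $c\delta$ in $G$.

*Fact 2 (Lenstra [14]):* An integer linear program with $k$ variables can be solved in time $f(k)$ times a fixed polynomial in its size, for some function $f$.

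## III. Hardness Results for the Path

We reduce from Vertex Cover. The instance is a graph $H$ with vertices $1,\dots,n$, where $n\ge2$, and edges $e_1,\dots,e_m$, together with an integer $\kappa\in[0,n]$. We pass through a system of inequalities, a problem of choosing sides, and a packet scheduling problem.

### A. Sliding systems

A *sliding system* has integer unknowns $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M$, constants $\alpha_0=\beta_0=0$, and rows
$$(\alpha_{i'_k}-\alpha_{i_k})+(\beta_{j'_k}-\beta_{j_k})\le q_k,\qquad k=1,\dots,K. \tag{1}$$
Each of the four index sequences $(i_k)$, $(i'_k)$, $(j_k)$, $(j'_k)$ is nondecreasing and ends at $M$. In addition, $(i_k)$ and $(j_k)$ each take every value in $[0,M]$.

One may think of $\alpha$ and $\beta$ as two queues. A row bounds the entries at the tails of the queues in terms of the entries at their heads, and no pointer ever moves back. We keep a candidate vertex cover circulating in the first queue and use the second as a counter.

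***Lemma 1:*** Given $(H,\kappa)$, one can construct in polynomial time a sliding system with $|q_k|\le 2n$ for all $k$ such that:

(a) if the system has a nonnegative integer solution, then $H$ has a vertex cover of size at most $\kappa$;

(b) if $H$ has such a cover, then the system has a solution with all entries in $[0,n]$.

*Proof:* Let $M=2n(m+1)$. Write each $t\in[1,n(m+1)]$ as $t=rn+v$, with $r\in[0,m]$ and $v\in[1,n]$. We call $r$ the *round* of $t$. For $t=1,2,\dots$ in turn, append the applicable rows of the following table, from top to bottom. A negative index is replaced by $0$.

| Row | Used if | $i$ | $i'$ | $j$ | $j'$ | $q$ |
|---|---|---|---|---|---|---|
| budget | $r=0$ | $0$ | $2t-1$ | $2t-3$ | $2t-1$ | $\kappa\mathbf 1_{t=1}$ |
| copy | $r\ge1$ | $2t-2n-1$ | $2t-1$ | $2t-4$ | $2t-2$ | $0$ |
| sum | $r\ge1$ | $2t-2n-\mathbf 1_{v\in e_r}$ | $2t$ | $2t-2-\mathbf 1_{v>1}$ | $2t-1$ | $-\mathbf 1_{v=n}$ |
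| zero | always | $2t-2n$ | $2t$ | $2t-2$ | $2t$ | $0$ |

The rows for $t$ come right after the zero row for $t-1$, whose indices are $(2t-2n-2,\,2t-2,\,2t-4,\,2t-2)$. Comparing with the table shows that all four sequences are nondecreasing. The first row has $i=j=0$.

To meet the other requirements on the indices, insert *padding* rows with $q=2n$. Between consecutive rows, and from the last row up to $(M,M,M,M)$, they increase one index at a time by one. Every vector with entries in $[0,n]$ satisfies the padding rows.

(a) Take a nonnegative integer solution. The zero row for $t$ says that
$$\alpha_{2t}+\beta_{2t}\le\alpha_{\max(0,\,2t-2n)}+\beta_{2t-2}.$$
By induction, all entries of even index are $0$. Put $y_t=\alpha_{2t-1}$ and $s_t=\beta_{2t-1}$. The budget, copy and sum rows then become
$$y_1+s_1\le\kappa,\qquad y_t+s_t\le s_{t-1}\quad(2\le t\le n), \tag{2}$$
$$y_t\le y_{t-n}\quad(r\ge1), \tag{3}$$
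$$s_t\le \mathbf 1_{v>1}\,s_{t-1}+\mathbf 1_{v\in e_r}\,y_{t-n}-\mathbf 1_{v=n}\quad(r\ge1). \tag{4}$$
Adding the inequalities (2) gives $y_1+\dots+y_n\le\kappa$. Adding the inequalities (4) of a round $r\ge1$, and then applying (3), gives
$$0\le s_{rn+n}\le\sum_{v\in e_r}y_{(r-1)n+v}-1\le\sum_{v\in e_r}y_v-1 .$$
Hence $\{v\in[1,n]:y_v>0\}$ is a vertex cover of size at most $\kappa$.

(b) Let $U$ be such a cover. Set all entries of even index to $0$, set $y_{rn+v}=\mathbf 1_{v\in U}$, and define $s_t$ by equality in (2) and (4). In round $0$ we have $s_t\in[0,\kappa]$, because $|U|\le\kappa$. In a later round we have $s_t\in[0,2]$, because $1\le|U\cap e_r|\le2$. All rows are satisfied. ■

### B. Choosing sides

The next problem is the common source of all our hardness results.

> **LEFT-RIGHT**
>
> **Input:** An integer $K$; a set of $N$ items, partitioned into $A$ and $B$; integers $\lambda_u,\rho_u\in[1,K]$ for each item $u$; and budgets $f_k,c_k,g_k\in[0,N]$ for each $k\in[1,K]$.
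>
> **Question:** Can one choose a time $\tau_u\in\{-\lambda_u,\rho_u\}$ for each item so that, for every $k\in[1,K]$,
>
> (L) at most $f_k$ items of $A$ have their time in $[-k,-1]$;
>
> (C) at most $c_k$ items have their time in $[-k,k]$;
>
> (R) at most $g_k$ items of $B$ have their time in $[1,k]$?

An item *goes left* if $\tau_u<0$, and *goes right* otherwise.

***Lemma 2:*** LEFT-RIGHT is NP-complete.

*Proof:* Membership in NP is clear. Take the system of Lemma 1. For each $i\in[1,M]$, put into $A$ a group $A_i$ of $2n$ items with
$$\lambda=\min\{k:i_k\ge i\},\qquad \rho=\min\{k:i'_k\ge i\}.$$
For each $j\in[1,M]$, put into $B$ a group $B_j$ of $2n$ items with
$$\lambda=\min\{k:j'_k\ge j\},\qquad \rho=\min\{k:j_k\ge j\}.$$
The budgets are
$$f_k=ni_k,\qquad g_k=nj_k,\qquad c_k=n(i_k+i'_k+j_k+j'_k)+q_k .$$
They are nonnegative, since $i'_k\ge1$ and $q_k\ge-1$. A budget larger than $N$ can be lowered to $N$ without effect.

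Describe a choice of sides by integer vectors $\alpha,\beta$ with $\alpha_0=\beta_0=0$, as follows. The number of items of $A_i$ that go left is $n-(\alpha_i-\alpha_{i-1})$, and the number of items of $B_j$ that go right is $n-(\beta_j-\beta_{j-1})$. Every choice has such a description. Conversely, any two vectors whose consecutive entries differ by at most $n$ describe a choice.

Since $(i_k)$ is nondecreasing, the items of $A_i$ have $\lambda\le k$ if and only if $i\le i_k$. The same reasoning applies to the other three sequences. Summing over the groups gives the following numbers of items.

| | time in $[-k,-1]$ | time in $[1,k]$ |
|---|---|---|
| $A$ | $ni_k-\alpha_{i_k}$ | $ni'_k+\alpha_{i'_k}$ |
| $B$ | $nj'_k+\beta_{j'_k}$ | $nj_k-\beta_{j_k}$ |

Thus (L) says that $\alpha_{i_k}\ge0$, (R) says that $\beta_{j_k}\ge0$, and (C) is row $k$ of (1). The sequences $(i_k)$ and $(j_k)$ take every value, so a valid choice gives a nonnegative integer solution. Conversely, a solution with entries in $[0,n]$ gives a valid choice. The claim follows from Lemma 1. ■

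### C. Packets on three links

We enforce budgets by adding unit tasks that use up the spare capacity.

***Lemma 3:*** Consider a resource with integer capacity $z(t)\ge0$ at each time step $t$. Let $\emptyset=T_0\subset T_1\subset\dots\subset T_s$ be finite sets of steps with $z(T_k\setminus T_{k-1})\ge N$. Let $b_0=0$ and $b_1,\dots,b_s\in[0,N]$. For each $k\in[1,s]$, create
$$z(T_k\setminus T_{k-1})-b_k+b_{k-1}\ \ge 0$$
*fillers*, each of which needs one unit of the resource at some step of $T_k$. Suppose that other tasks already use $y(t)\le z(t)$ units at each step $t$, with $y(t)$ an integer. Then all fillers can be accommodated if and only if $y(T_k)\le b_k$ for every $k$.

*Proof:* Exactly $z(T_k)-b_k$ fillers are created for $T_1,\dots,T_k$ together. They must fit into the $z(T_k)-y(T_k)$ free units of $T_k$, which proves necessity. For sufficiency, assign the fillers to free units in order of increasing $k$. The same count shows that a free unit is always available. ■

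Consider a directed line with nodes $0,1,2,3$, in which link $h$ goes from node $h-1$ to node $h$. Each link can carry $z(t)$ packets during step $t$, where $z$ has finite support. A packet has an origin $o$, a destination $o'>o$, and a window $[r,r']$. An *itinerary* for it is a nondecreasing integer sequence
$$o=\eta(r-1)\le\eta(r)\le\dots\le\eta(r')=o',$$
where $\eta(t)$ is the node reached at the end of step $t$. The packet crosses link $h$ during step $t$ if $\eta(t-1)<h\le\eta(t)$. In particular, it may cross several links during one step. A *schedule* is a choice of itineraries that respects the capacities.

***Lemma 4:*** It is NP-hard to decide whether a schedule exists, even if all numbers are polynomially bounded and:

(i) every packet uses one or two links;

(ii) each link is used by exactly $\sum_t z(t)$ packets;

(iii) every window satisfies $r\le0\le r'$, and $r'\ge1$ unless $o'=1$.

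*Proof:* Take an instance of LEFT-RIGHT. Let $T=[-K-1,K+1]$. Set $z(t)=N$ for $t\in T\setminus\{0\}$, and $z(t)=0$ otherwise.

Each item $u$ becomes a packet with window $[-\lambda_u,\rho_u]$. It travels from node $0$ to node $2$ if $u\in A$, and from node $1$ to node $3$ if $u\in B$. On each link, add the fillers of Lemma 3 as packets that use only this link, with the following sets and budgets.

| Link | $T_k$ for $k\le K$ | $b_k$ for $k\le K$ | $T_{K+1}$ | $b_{K+1}$ |
|---|---|---|---|---|
| 1 | $[-k,0]$ | $f_k$ | $T$ | $\lvert A\rvert$ |
| 2 | $[-k,k]$ | $c_k$ | $T$ | $N$ |
| 3 | $[0,k]$ | $g_k$ | $T$ | $\lvert B\rvert$ |

Properties (i) and (iii) are immediate. Each link has $z(T)-b_{K+1}$ fillers and is used by $b_{K+1}$ item packets, which gives (ii).

Given a valid choice of sides, let packet $u$ cross both of its links during step $\tau_u$. These packets respect the capacities, since there are only $N$ of them. By (L), (C), (R) and Lemma 3, the fillers can be added.

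Conversely, take a schedule. No packet moves during step $0$. Let $u$ go left if it crosses link $2$ at a negative step, and right otherwise. Then $u$ crosses link $2$ at a step between $\tau_u$ and $0$, so Lemma 3 for link $2$ gives (C). An item of $A$ that goes left crosses link $1$ no later than link $2$, and hence at a step in $[\tau_u,-1]$. So Lemma 3 for link $1$ gives (L). Likewise, an item of $B$ that goes right crosses link $3$ at a step in $[1,\tau_u]$, which gives (R). ■

### D. From packets to lightpaths

Regenerators of a lightpath are at most $d$ apart. In the next reduction, a gap of exactly $d$ means that a packet waits, and each unit by which a gap is shorter means that it crosses a link.

***Proposition 1:*** For every fixed $d\ge3$, $d$-CF is NP-complete, even for tight instances in which all lightpaths share an edge.

*Proof:* Membership in NP is clear. Take an instance from Lemma 4. Represent a packet with origin $o$, destination $o'$ and window $[r,r']$ by the lightpath
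$$\ell=[\,d(r-1)-o,\ \ dr'-o'\,],$$
and let $L$ be the set of these lightpaths. By (iii), the left endpoint of $\ell$ is at most $-3$ and its right endpoint is at least $-1$. So all lightpaths contain the edge $\{-2,-1\}$. The length of $\ell$ is $d(r'-r+1)-(o'-o)$, and $1\le o'-o\le2<d$. Hence $\mu(\ell)=r'-r$.

**Itineraries are minimum placements.** Given an itinerary $\eta$, let
$$v_t=dt-\eta(t),\qquad r-1\le t\le r'.$$
The first and last of these points are the endpoints of $\ell$, and consecutive points differ by $d-2$, $d-1$ or $d$. So $v_r,\dots,v_{r'-1}$ is a minimum $d$-satisfying placement.

Conversely, take a minimum $d$-satisfying placement, and list it together with the endpoints as $v_{r-1}<\dots<v_{r'}$. All gaps are at most $d$, so $\eta(t)=dt-v_t$ is nondecreasing. It runs from $o$ to $o'$, and is therefore an itinerary. The two maps are inverse to each other.

**Regenerator counts determine link usage.** Choose an arbitrary itinerary for every packet. Let $X(v)$ be the total number of regenerators at vertices up to and including $v$. Let $C(t,h)$ be the number of packets that cross link $h$ during some step up to and including $t$, with $C(t,h)=0$ for $h>3$. Every integer has a unique representation $dt-h$ with $h\in[1,d]$. We claim that
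$$X(dt-h)=C(t,h)+\gamma(t,h), \tag{5}$$
where $\gamma(t,h)$ does not depend on the itineraries.

Consider one packet and one of its regenerators $v_s$. If $s<t$, then $v_s\le dt-d\le dt-h$. If $s>t$, then $v_s\ge dt+d-3>dt-h$. If $s=t$, then $v_s\le dt-h$ if and only if $\eta(t)\ge h$. So the contribution of this packet to $X(dt-h)$ is a constant, plus one if $r\le t<r'$ and $\eta(t)\ge h$.

When $r\le t<r'$ and $o<h\le o'$, this last term equals the contribution of the packet to $C(t,h)$. In every other case, neither contribution depends on the itinerary. This proves (5). The function $\gamma$ can be computed from any one choice of itineraries.

**The capacities.** Put $Z(t,h)=\sum_{s\le t}z(s)$ for $h\le3$, and $Z(t,h)=0$ for $h>3$. By (ii), a schedule must fill every link at every step. Hence a choice of itineraries is a schedule if and only if $C=Z$. Define
$$X^*(dt-h)=Z(t,h)+\gamma(t,h),\qquad x(v)=X^*(v)-X^*(v-1).$$
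By (5), a choice of itineraries is a schedule if and only if $X=X^*$.

For $t$ before all windows and before the support of $z$, we have $X^*(dt-h)=0$. For $t$ after all of them, (ii) gives $X^*(dt-h)=\sum_{\ell\in L}\mu(\ell)$. Thus $x$ is supported on a range of polynomial length, and $\sum_v x(v)=\sum_{\ell\in L}\mu(\ell)$. Moreover, $X=X^*$ holds if and only if exactly $x(v)$ lightpaths are regenerated at each $v$.

If some $x(v)$ is negative, there is no schedule. We then output a fixed tight no-instance, such as the single lightpath $[0,2d]$ with one unit of capacity at vertex $1$.

Otherwise we output $(L,x)$, on a path that contains all the lightpaths and the support of $x$. A schedule gives a solution of this instance. Conversely, by tightness, a solution consists of minimum placements and uses exactly $x(v)$ regenerators at each $v$. So it gives a schedule. ■

It remains to impose the capacities through a second traffic pattern, while keeping an edge common to all lightpaths.

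***Theorem 1:*** For all fixed $d\ge3$ and $p\ge2$, $(d,p)$-TR is NP-hard on paths, even for edge instances.

*Proof:* Take a tight instance $(L,x)$ of $d$-CF, with the vertices numbered so that the common edge is $e=\{-2,-1\}$. For each vertex $v$, create $x(v)$ pairs $(\ell^-,\ell^+)$ of lightpaths, extending the underlying path as needed:

- $\ell^-$ is a rigid lightpath that contains $e$ and has $v$ as an endpoint. This is its right endpoint if $v\ge-1$, and its left endpoint otherwise.
- $\ell^+$ is obtained by prolonging $\ell^-$ by $d$ edges beyond $v$.

Both lightpaths are rigid. The minimum placement of $\ell^+$ is that of $\ell^-$ together with $v$. Tightness ensures that the number of pairs is polynomial.

Let $L^-$ and $L^+$ be the sets of these lightpaths. Put $L_1=L\cup L^-$ and $L_2=L^+$, and leave any further sets empty. This is an edge instance.

Suppose that the minimum placements of $L^-$ use $y(v)$ regenerators at $v$. Then those of $L^+$ use $y(v)+x(v)$. Put $R=\sum_v\bigl(y(v)+x(v)\bigr)$. By tightness,
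$$\sum_{\ell\in L_1}\mu(\ell)=\sum_{\ell\in L_2}\mu(\ell)=R .$$

A solution of $(L,x)$, together with the minimum placements of $L^-$ and $L^+$, has cost $R$.

Conversely, in a solution of cost at most $R$, every lightpath of $L_1$ and of $L_2$ has a minimum placement. The set $L_2$ forces $\mathrm{reg}(v)\ge y(v)+x(v)$ for every $v$, and equality must hold because the cost is at most $R$. The lightpaths of $L^-$ occupy $y(v)$ regenerators at $v$. So $L$ uses at most $x(v)$, and we have a solution of $(L,x)$. ■

*Remark 1:* Theorem 1 also holds if all routes must be distinct. Number the packets of Lemma 4 as $1,\dots,Q-1$. Move the capacity of each step $t$ to step $Qt$, give all other steps capacity zero, and replace the window $[r,r']$ of packet $j$ by $[Qr-j,Qr']$. The instance is equivalent and still satisfies (i)–(iii). The lightpaths of $L$ now have distinct left endpoints, and none of them is rigid. Finally, choose the added rigid lightpaths with pairwise distinct lengths.

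## IV. An Approximation Scheme

The optimum of $(d,p)$-TR is an integer bounded by the input size. Theorem 1 therefore excludes a fully polynomial-time approximation scheme on paths for $d\ge3$ and $p\ge2$, unless P = NP. We now show that an efficient scheme exists on a much larger class of networks. By [3], bounded degree alone would not suffice for this.

***Theorem 2:*** Fix $d$, $p$, $r$ and $\Delta\ge2$. On $K_r$-minor-free graphs of maximum degree at most $\Delta$, $(d,p)$-TR can be approximated within a factor $1+\varepsilon$, for any $\varepsilon>0$, in time $f(\varepsilon)$ times a fixed polynomial in the input size.

*Proof:* Discard the lightpaths with fewer than $d$ internal vertices, since they need no regenerator. Let $w(v)$ be the maximum over $i$ of the number of lightpaths of $L_i$ that have $v$ as an internal vertex. In an optimal solution, each such lightpath is regenerated within distance $d-1$ of $v$. Lightpaths of the same set use different regenerators, and a ball of radius $d-1$ has at most $\Delta^d$ vertices. Hence
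$$\sum_v w(v)\le\Delta^d\cdot\mathrm{OPT}.$$

Give each edge $\{u,v\}$ the weight $w(u)+w(v)$, and apply Fact 1 with $\delta=\lceil c\Delta^{d+1}/\varepsilon\rceil$. Let $S$ be the set of endpoints of the resulting edges. Then $w(S)\le\varepsilon\cdot\mathrm{OPT}$, and every component of $G-S$ has at most $\Delta^{c\delta+1}$ vertices.

Regenerate every lightpath at all its internal vertices in $S$, at a total cost of $w(S)$. The other internal vertices of a lightpath form maximal *runs* of consecutive vertices, and each run lies in one component of $G-S$. It remains to put a regenerator among every $d$ consecutive vertices of each run.

We do this optimally in each component by an integer program. It has a variable $\mathrm{reg}(v)$ for each vertex of the component. It also has a nonnegative variable for each triple $(i,Q,Y)$, where $Q$ is a path in the component and $Y\subseteq V(Q)$ contains one of every $d$ consecutive vertices of $Q$. This variable counts the runs of $L_i$ along $Q$ that are regenerated exactly at $Y$. The constraints say that every run receives a set $Y$, and that each $L_i$ uses at most $\mathrm{reg}(v)$ regenerators at $v$. The objective is $\sum_v\mathrm{reg}(v)$.

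The number of variables depends only on $\varepsilon$ and the fixed parameters, so Fact 2 applies. An optimal solution of the whole instance restricts to a feasible solution of each program. Thus the optima of the programs add up to at most $\mathrm{OPT}$, and the total cost is at most $(1+\varepsilon)\mathrm{OPT}$. ■

## V. The Case of Reach Two

In this section $d=2$ and the network is a path. We identify a lightpath with its interval $J$ of internal vertices. For a set $L$ of lightpaths and an interval $I$ of vertices, let
$$D_L(I)=\sum_{J\in L}\left\lfloor |I\cap J|/2\right\rfloor .$$
Clearly $L$ needs at least $D_L(I)$ regenerators in $I$. These are the only obstructions.

***Lemma 5:*** An instance $(L,x)$ of $2$-CF has a solution if and only if $x(I)\ge D_L(I)$ for every interval $I$. If so, a solution can be found in polynomial time.

*Proof:* We prove sufficiency by induction on $\sum_{J\in L}|J|$. Discard the intervals with fewer than two vertices, and assume that some interval remains. Renumber so that $1$ is the leftmost vertex covered by $L$. Let $F$ be the set of intervals of $L$ that contain it. Each has the form $[1,q]$ with $q\ge2$.

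Suppose first that $x(1)\ge|F|$. Regenerate all of $F$ at vertex $1$, replace each $[1,q]$ by $[2,q]$, and set $x(1)=0$. The new value of $D_L(I)$ is the old value for the part of $I$ to the right of vertex $1$, so the condition still holds.

Now suppose that $x(1)<|F|$. Choose $[1,q^*]\in F$ as follows: $q^*$ is the smallest odd right endpoint in $F$ if there is one, and the largest right endpoint otherwise. We claim that, for $t\ge2$,
$$x([2,t])=D_L([2,t])\quad\Longrightarrow\quad \min(t,q^*)\text{ is odd}. \tag{6}$$

Indeed, $D_L([1,t])-D_L([2,t])$ is the number of intervals $[1,q]\in F$ for which $\min(t,q)$ is even. Under the hypothesis of (6), this number is at most $x(1)<|F|$. So $\min(t,q)$ is odd for some $[1,q]\in F$. There are three cases.

- If $t$ is even, then $q$ is odd and $q<t$. So $q^*$ is odd and $q^*<t$.
- If $t$ and $q^*$ are both odd, then so is their minimum.
- If $t$ is odd and $q^*$ is even, then all right endpoints in $F$ are even. So $q^*\ge q>t$.

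This proves (6). Taking $t=2$ shows that $x(2)\ge1$.

Regenerate the chosen lightpath at vertex $2$, decrease $x(2)$ by one, and replace $[1,q^*]$ by $[3,q^*]$. If $I$ contains both $1$ and $2$, then $x(I)$ and $D_L(I)$ both drop by one. If $I$ does not contain $2$, neither changes. If $I=[2,t]$, then $x(I)$ drops by one, and $D_L(I)$ drops by one exactly when $\min(t,q^*)$ is odd. By (6), the condition is preserved in this case too.

The induction is a polynomial-time algorithm. ■

***Theorem 3:*** On a path, the optimum of $(2,p)$-TR equals
$$\max_{\mathcal I}\ \sum_{I\in\mathcal I}\ \max_{1\le i\le p}D_{L_i}(I),$$
where $\mathcal I$ ranges over the partitions of the vertex set into intervals. An optimal solution can be found in polynomial time, even if $p$ is part of the input.

*Proof:* Let the vertices be $1,\dots,n$, and put $D(I)=\max_iD_{L_i}(I)$. Every solution has at least $D(I)$ regenerators in $I$, so the formula is a lower bound. Define
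$$X(0)=0,\qquad X(t)=\max_{1\le s\le t}\bigl(X(s-1)+D([s,t])\bigr).$$
Then $X(n)$ is the value of the formula. The numbers $x(t)=X(t)-X(t-1)$ are nonnegative integers, and they satisfy $x(I)\ge D(I)$ for every interval $I$. By Lemma 5, each $L_i$ can be served with these capacities, whose sum is $X(n)$. ■

***Corollary 1:*** Assume P $\ne$ NP. For fixed $d,p\ge1$, $(d,p)$-TR on paths is solvable in polynomial time if and only if $d\le2$ or $p=1$. The same holds for edge instances on paths.

## VI. Consequences for Other Problems

### A. Disjoint paths in unit interval graphs

In VERTEX-DISJOINT PATHS we are given a graph and pairs of terminals, all distinct. The question is whether the pairs can be joined by pairwise vertex-disjoint paths. The number of pairs is part of the input.

***Theorem 4:*** VERTEX-DISJOINT PATHS is NP-complete on unit interval graphs.

*Proof:* Membership in NP is clear. Take a tight instance $(L,x)$ of $3$-CF. For each vertex $v$ of the path, create $x(v)$ nonterminal vertices at position $v$. For each lightpath $[a,b]$, create a pair of new terminals at positions $a$ and $b$. Join two vertices if their positions differ by at most $3$. The result is a unit interval graph of polynomial size.

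Given a solution of $(L,x)$, assign a different nonterminal vertex to each regenerator, at the same position. The regenerators of each lightpath then form a path between its terminals, and these paths are disjoint.

Conversely, take disjoint paths. None of them contains a terminal of another pair. The path for $[a,b]$ cannot jump over three consecutive positions, so the positions it visits strictly between $a$ and $b$ form a $3$-satisfying placement. At most $x(v)$ of these placements contain $v$. The claim follows from Proposition 1. ■

### B. The two-machine unit-time job shop

In $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$, a job is a sequence of unit-time operations that alternate between two machines $M_1$ and $M_2$. A machine processes one operation at a time, without preemption. Each job has an integer release date and an integer due date. The goal is to minimize the maximum lateness.

***Theorem 5:*** $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$ is strongly NP-hard. More precisely, deciding whether all due dates can be met is strongly NP-complete when every job has at most two operations.

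*Proof:* Rounding all start times down preserves feasibility, so we may assume that operations occupy integer slots. In particular, the decision problem is in NP.

Take an instance of LEFT-RIGHT with items $1,\dots,N$. Divide time into consecutive *blocks* numbered $-K,\dots,K$, each consisting of $2N$ slots. Item $u$ becomes a job that is released at the start of block $-\lambda_u$ and is due at the end of block $\rho_u$. Its route is $(M_1,M_2)$ if $u\in A$, and $(M_2,M_1)$ if $u\in B$.

Add the fillers of Lemma 3, as jobs with one operation, for three chains indexed by $k\in[1,K]$:

- on $M_1$, the blocks $[-k,-1]$, with budgets $f_k$;
- on $M_2$, the blocks $[-k,k]$, with budgets $c_k$;
- on $M_1$, the blocks $[1,k]$, with budgets $g_k$.

The two chains on $M_1$ use disjoint sets of slots, so Lemma 3 applies to each chain separately. All numbers are polynomially bounded.

Suppose that we have a valid choice of sides. Run the $M_2$-operation of $u$ in block $\tau_u$. Run its $M_1$-operation in block $\tau_u$ if $u$ is an item of $A$ that goes left or an item of $B$ that goes right, and in block $0$ otherwise. Within the prescribed blocks, the first operation of $u$ takes slot $2u-1$ and the second takes slot $2u$. The operations of each job are then in the correct order and within its window, and no two jobs conflict. The loads on the three chains are exactly the numbers bounded in (L), (C) and (R), so the fillers can be added.

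Conversely, take a schedule that meets all due dates. Let an item of $A$ go left if and only if its $M_2$-operation lies in a negative block. Let an item of $B$ go right if and only if its $M_2$-operation lies in a positive block. In all cases, the $M_2$-operation of $u$ lies in a block between $\tau_u$ and $0$ inclusive. An item of $A$ that goes left has its $M_1$-operation in the blocks $[\tau_u,-1]$. An item of $B$ that goes right has its $M_1$-operation in the blocks $[1,\tau_u]$. By Lemma 3, conditions (C), (L) and (R) hold, and the claim follows from Lemma 2. ■

## VII. Conclusions and Further Research

We have determined the complexity of $(d,p)$-TR on paths for every fixed $d$ and $p$. For $d=2$, counting regenerators in intervals gives the optimum. For $d\ge3$ and $p\ge2$ the problem is NP-hard, even when all lightpaths share an edge, and it admits an efficient approximation scheme.

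Several questions remain. The running time in Theorem 2 is polynomial only for fixed $d$ and $p$. It would be useful to know whether paths admit an approximation scheme when both are part of the input. The proof of Lemma 5 relies on the linear order of the vertices, and we do not know whether the case $d=2$ remains polynomial on trees of bounded degree.

Finally, our hard instances contain long lightpaths. If lightpaths have bounded length but the load is unbounded, neither our reduction nor the bounded-load algorithm of [3] applies. The complexity of this case for $d\ge3$ deserves further study.
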